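# On the Chvátal Rank of Knapsack Problems with Weights 1 and p

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chvátal's rounding procedure turns a rational polytope into its integer hull in finitely many iterations. We count these iterations for the linear relaxation of binary knapsack problems in which every weight is 1 or $p$. For one item of weight $p$, Kovács and Vizvári proved the upper bound $\lfloor p/2\rfloor$ and gave problems that need at least 2 iterations. We show that the worst case over all capacities and all numbers of items is $(\kappa+o(1))p$ for a constant $0.35\le\kappa<0.358$, and that it never exceeds $\lceil (2p-1)/5\rceil$. The rank of each individual problem of the class is determined up to an absolute constant factor.

## 1 Introduction

Let $Q$ be a rational polytope, and let $Q_I$ be the convex hull of its integer points. For every integer vector $c$ the *Chvátal cut*

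$$c^Tx\le\left\lfloor\max\{c^Tx' : x'\in Q\}\right\rfloor$$

is valid for $Q_I$. One iteration adds all these cuts, and $Q^{(t)}$ denotes the result of $t$ iterations. It is a rational polytope, and it equals $Q_I$ for some $t$ [2], [10]. The least such $t$ is the *Chvátal rank* $r(Q)$.

In the $n$-dimensional unit cube the rank is $O(n^2\log n)$ by [7] and can be $\Omega(n^2)$ by [9]. Recently [6] lowered the upper bound to $O(n^2)$. These bounds depend on the dimension. For the knapsack polytopes

$$P=\left\{x\in[0,1]^{m_1+m_2} : x_1+\dots+x_{m_1}+p(x_{m_1+1}+\dots+x_{m_1+m_2})\le b\right\},\tag{1}$$

Kovács and Vizvári [8] found a bound that depends on $p$ alone. Their Theorems 4.2 and 4.3 give

$$2\le r(P)\le\lfloor p/2\rfloor$$

if $m_2=1$, $p\ge4$ and $p<b<m_1+p-1$. We know of no later improvement of these two bounds.

Throughout the paper $m_1,p\ge2$ and $m_2,b\ge1$ are integers. The largest rank of (1) for a given $p$ is denoted by $R(p)$, and the largest rank with $m_2=1$ by $R_1(p)$. Let $N$ and $T$ be the sets of items of weight 1 and $p$. We write $x(S)=\sum_{i\in S}x_i$ and $w_i=1-x_i$. Put $L=\min\{m_2,\lfloor b/p\rfloor\}$. For each *level* $l\in\{1,\dots,L\}$ let

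$$k=b-pl,\qquad y=x(T)-l+1.$$

If $S\subseteq N$ and $|S|=k+q$, then every point of $P$ satisfies

$$w(S)\ge0,\qquad w(S)\ge q-p(1-y).\tag{2}$$

By a theorem of Dahl and Foldnes [5] (see also [8, Theorem 4.1]), $P_I$ is obtained from $P$ by adding $x(T)\le L$ and, for every level, the inequalities

$$w(S)\ge qy\qquad(S\subseteq N,\ |S|=k+q,\ 1\le q<p).\tag{3}$$

The inequality $x(T)\le L$ holds after one iteration, so only (3) has to be studied.

We use two standard facts.

1. The iteration preserves inclusion and commutes with permuting and complementing variables. Fixing variables at 0 or 1 does not increase the rank.
2. Suppose that a polytope in the cube is closed under decreasing the coordinates in $N$ towards 0. Replacing a negative $c_i$, $i\in N$, by 0 keeps the right-hand side of a cut and strengthens the cut on the cube. Hence the next polytope is defined within the cube by cuts that are nonnegative on $N$, and it is again closed under decreasing these coordinates.

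Section 2 determines the rank of every polytope (1) up to a constant factor. Section 3 shows that

$$\left\lfloor\frac{p+1}3\right\rfloor\le R_1(p)\le R(p)\le\left\lceil\frac{2p-1}5\right\rceil .$$

Thus the worst case is linear in $p$, and the bound of [8] is not attained for any $p\ge12$. Section 4 contains the main result: $R(p)/p$ and $R_1(p)/p$ have a common limit $\kappa$, and $0.35\le\kappa<0.358$. We characterize $\kappa$ by a variational problem but do not find its exact value.

## 2 The Case of a Given Capacity

For $k\ge1$ and $d\ge0$ put

$$\Lambda(k,d)=\frac{\log(1+d/k)}{\log(1+1/k)}.$$

Fix a level with $1\le k<m_1$. The largest $q$ that occurs in (3) is $d=\min\{p-1,m_1-k\}$. With $z=1-y$, inequality (3) reads $x(S)\le k+qz$, while $P$ satisfies $x(S)\le k+pz$.

### 2.1 A lower bound

We shrink a fractional point towards the origin, following the method of [2] and [3].

Fix $l-1$ variables of $T$ at 1, leave one free, and fix the others at 0. Fix also the variables of $N\setminus S$ at 0. This gives the polytope

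$$Q=\{(x,z)\in[0,1]^S\times[0,1] : x(S)\le k+pz\}.$$

Let $\theta=k/(k+1)$. We claim that $\theta^t(1,\dots,1,q/p)\in Q^{(t)}$. This is clear for $t=0$. For the inductive step take an integer form $c^Tx+c_0z$ with $c\ge0$, and let $\beta$ be its maximum on $Q^{(t)}$.

If $c$ has at most $k$ nonzero entries, the maximum of the form on the cube is attained at an integer point of $Q$. The cut then holds on the whole cube. Otherwise an integer point of $Q$ with $z=0$ shows that $\beta\ge k$. Hence $\lfloor\beta\rfloor\ge\theta\beta$, and the next point satisfies the cut. This proves the claim.

The $t$-th point satisfies (3) only if $\theta^t(k+q-q^2/p)\le k$. Choose $q=\min\{d,\lfloor p/2\rfloor\}$. Then $q-q^2/p\ge d/4$, and so

$$r(P)\ge\Lambda(k,d/4)\ge\max\left\{\tfrac14\Lambda(k,d),\ \Lambda(k,d)-2k\right\}.$$

The last step uses the concavity of the logarithm and $(1+1/k)^{2k}\ge4$.

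### 2.2 An upper bound

Points of $P$ with $z\le0$ satisfy (3). Therefore (3) holds on $P^{(t+1)}$ if $x(S)-qz<k+1$ at all points of $P^{(t)}$ with $z>0$.

Let $s_0=k$ and $s_{t+1}=s_t+\lfloor s_t/k\rfloor$. We show by induction that (3) holds on $P^{(t)}$ whenever $|S|\le s_t$. The induction starts with the trivial case $q=0$. Let $s=|S|$ satisfy $s_t<s\le s_{t+1}$. Averaging over the subsets of $S$ of size $s_t$ gives, for $z>0$,

$$x(S)\le\frac{s}{s_t}\bigl(k+(s_t-k)z\bigr)<k+1+(s-k)z,$$

as required.

Since $\lfloor s_t/k\rfloor\ge s_t/(2k)$, we have $s_t\ge k(1+1/k)^{t/2}$. Moreover $s_k=2k$ and $s_{t+1}-k+1\ge(1+1/k)(s_t-k+1)$. Hence $s_t\ge k(1+1/k)^{t-k+1}$ for $t\ge k$. All inequalities of the level are therefore obtained within

$$\min\{\lceil2\Lambda(k,d)\rceil,\ \lceil\Lambda(k,d)\rceil+k-1\}$$

iterations.

A level with $k=0$ needs one iteration. Indeed, the criterion above gives $x_i\le z$, and its other inequalities are sums of these. We have proved the following.

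**Theorem 2.1** *Let $\Lambda^*$ be the maximum of 1 and the numbers $\Lambda(k,\min\{p-1,m_1-k\})$ over the levels with $1\le k<m_1$. If $P\ne P_I$, then*

$$\Lambda^*/4\le r(P)\le\lceil2\Lambda^*\rceil .$$

*If $m_2=1$ and $1\le k=b-p<m_1$, then also $\Lambda^*-2k\le r(P)\le\Lambda^*+k$.*

For example, let $m_2=1$ and $m_1\ge b$. The rank is $\log_2p+O(1)$ if $b=p+1$, and it is $\Theta(p)$ if $b\ge2p$.

## 3 The Worst Case for a Given p

### 3.1 A lower bound

For integers $q\le p$ and $s\ge\max\{q,2\}$ let

$$C(s,q)=\{(w,y)\in[0,1]^{s+1} : w_1+\dots+w_s\ge q-p(1-y)\}.$$

This is (1) with $m_1=s$, $m_2=1$ and $b=s-q+p$. The faces $w_i=0$ and $w_i=1$ of $C(s+1,q)$ are $C(s,q)$ and $C(s,q-1)$.

Call $(q,y,W)$ *$t$-admissible* if some $C(s,q)^{(t)}$ contains a point $(w,y)$ with $\sum w_i=W$. By adding zero coordinates and averaging over permutations, we may then take any larger $s$ and $w_i=W/s$ for all $i$. Increasing $W$ preserves admissibility by fact 2. For $q\le0$ the polytope is the cube, and every $W\ge0$ is admissible.

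In the classical planar example of large rank [10, Chapter 23], a fractional point survives by moving $1/2$ in each iteration along the line $y=1/2$. The next lemma extends that argument to all cuts of $C(s,q)$.

**Lemma 3.1** *Let $y=u/v\in(0,1)$ be a reduced fraction and let $W\in\frac1v\mathbb Z$. If $(q,y,W-1+1/v)$ and $(q-1,y,W-1)$ are $t$-admissible, then $(q,y,W)$ is $(t+1)$-admissible.*

**Proof.** We have $W\ge1$ and may assume $q\ge1$. Let both assumptions be realized with $s_0$ coordinates, and take $s\ge2vWs_0$. Consider an integer form $c^Tw-jy$ with minimum $\beta$ on $C(s,q)^{(t)}$. By facts 1 and 2 we may assume $0\le c_1\le\dots\le c_s$. If $\bar c$ is the mean of the $c_i$, we must show that

$$\lceil\beta\rceil\le\bar cW-jy.\tag{4}$$

Put $\mu=c_{s_0+1}$. Then

$$\bar cW\ge\mu(1-s_0/s)W\ge\mu W-\frac{\mu}{2v}.\tag{5}$$

Placing the first admissible point on the first $s_0$ coordinates gives $\beta\le\mu(W-1+1/v)-jy$. The right-hand side is in $\frac1v\mathbb Z$, so rounding it up adds at most $1-1/v$. Thus

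$$\lceil\beta\rceil\le\mu W-jy-(\mu-1)(1-1/v).\tag{6}$$

*Case I: $\mu\ge2$.* Here $(\mu-1)(1-1/v)\ge\mu/(2v)$, so (5) and (6) give (4).

*Case II: $\mu=c_1=1$.* Here $\bar c\ge1$, so (6) gives (4).

*Case III: $\mu=1$, $c_1=0$.* Set $w_1=1$ and place the second admissible point on the coordinates $2,\dots,s_0+1$. This gives $\beta\le W-1-jy$, hence $\lceil\beta\rceil\le W-jy-1/v$. Now (5) gives (4).

*Case IV: $\mu=0$.* The origin is feasible. So is the integer point with $y=1$ and $w_i=1$ exactly for $i\le q$. Hence $\lceil\beta\rceil\le\min\{0,-j\}\le-jy$, which gives (4). Q.E.D.

Induction on $h$ gives the following rule for $W\in\frac1v\mathbb Z$. The triple $(q,y,W)$ is $(t+h)$-admissible if all the triples

$$\left(q-i,\ y,\ W-h+\frac{h-i}v\right),\qquad i=0,\dots,h,\tag{7}$$

are $t$-admissible.

Take $t=0$, $y=1/2$, $h=\lfloor(p-2)/3\rfloor$, $q=2h+1$ and $W=h$. The triples (7) are 0-admissible, because $(h-i)/2\ge\max\{0,q-i-p/2\}$. Thus a point with $W<qy$ survives $h$ iterations, although it violates (3). This proves the next theorem.

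**Theorem 3.1** *For every $p\ge2$ we have $R_1(p)\ge\lfloor(p+1)/3\rfloor$.*

The values of $m_1$ and $b$ used in this construction are very large compared with $p$.

### 3.2 An upper bound

Adding items of weight 1 does not decrease the rank. To bound $R(p)$ we may therefore assume $m_1\ge b$. Fix a level. For an integer $0\le q\le p$ and a real number $j\in[0,p]$ define

$$g_t(q,j)=\max\left\{0,\ j-q,\ \max_{P^{(t)}}\,(jy-w(S))\right\},\qquad|S|=k+q.$$

By symmetry the choice of $S\subseteq N$ does not matter. For $j\notin[0,p]$ put $g_t(q,j)=\max\{0,j-q\}$. By (2), $g_t(q,0)=0$ and $g_t(q,p)=p-q$. Hence $g_t(q,\cdot)$ is convex on $\mathbb R$, with slopes in $[0,1]$. It does not increase with $t$, and (3) holds on $P^{(t)}$ if $g_t(q,q)=0$.

**Lemma 3.2** *For every integer $j$,*

$$g_{t+1}(q,j)\le\lfloor g_t(q,j)\rfloor.\tag{8}$$

*If $t\ge1$ and $q\ge1$, then also*

$$g_{t+1}(q,j)\le\max\{0,\lceil g_t(q-1,j)\rceil-1\}.\tag{9}$$

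**Proof.** Both statements are immediate unless $0<j<p$. In that range (8) is a Chvátal cut.

For (9) put $n=\max\{1,\lceil g_t(q-1,j)\rceil\}$. Since $n-1\ge\max\{0,j-q\}$, it is enough to show that $jy-w(S)<n$ on $P^{(t)}$. If $w_i>0$ for some $i\in S$, then

$$jy-w(S)<jy-w(S\setminus\{i\})\le n.$$

Suppose that $w(S)=0$. Convexity gives $g_0(q,1)\le1-q/p<1$, so $g_t(q,1)=0$ by (8). Hence $y\le w(S)=0$ and $jy-w(S)\le0<n$. Q.E.D.

Say that a pair $(a,a')$ of nonnegative integers is *reached at* $(q,t)$ if $g_t(q,q-a)=0$ and $g_t(q,q+a')=a'$. If either entry is 0, then $g_t(q,q)=0$. If both are positive, convexity gives

$$g_t(q,q-a+i)\le\frac{ia'}{a+a'}\qquad(0\le i\le a+a').$$

For positive entries we obtain three rules.

* **(A)** The pair $(a-1,a'-1)$ is reached at $(q,t+1)$. Use (8) at $i=1$ and $i=a+a'-1$.
* **(B)** If $a'>a$, then $(a-1,a'-2)$ is reached at $(q,t+1)$. Use (8) at $i=1$ and $i=a+a'-2$.
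* **(C)** If $a'=a$, $t\ge1$ and $q<p$, then $(a-1,a-1)$ is reached at $(q+1,t+1)$. Use (9) for $q+1$ at $i=2$ and $i=2a$.

The pair $(q,p-q)$ is reached at $(q,0)$. Rule (A) therefore gives (3) within $\min\{q,p-q\}$ iterations. This recovers the bound of [8], now for every $m_2$. The improvement comes from the other two rules.

**Theorem 3.2** *For every $p\ge2$ we have $R(p)\le\lceil(2p-1)/5\rceil$.*

**Proof.** Put $n=\lceil(2p-1)/5\rceil$, so that $3n\ge p$. By rule (A), only the values $n<q<p-n$ remain. For such a $q$ we have $p-2n\ge1$ and

$$q-n\le p-2n-1\le3n-p.$$

Start from the pair $(n,p-n)$ at $(n,0)$. After $p-2n$ applications of (B), the pair $(3n-p,3n-p)$ is reached at $(n,p-2n)$. Apply (C) $q-n$ times, and then (A) until the entries vanish. The pair $(0,0)$ is reached at $(q,n)$. Q.E.D.

## 4 The Case of Large p

We rescale by $\xi=q/p$ and $\tau=t/p$. Let $v(y)$ be the reduced denominator of $y$, with $1/v(y)=0$ for irrational $y$. Put $F_0(\xi,y)=\max\{0,\xi+y-1\}$.

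A continuous function $F(\xi,y,\tau)$ on $[0,1]^3$ is a *barrier* if it has the following properties.

* **(F1)** It is convex in $y$, and $F(\xi,y,\tau)\le\xi y$.
* **(F2)** $F(\xi,y,0)\le F_0(\xi,y)$.
* **(F3)** Whenever $0<y<1$ and $0<h\le\min\{\xi,\tau\}$, there is a $\theta\in[0,1]$ with

$$F(\xi,y,\tau)-F(\xi-\theta h,y,\tau-h)\le h\left(1-\frac{1-\theta}{v(y)}\right).$$

The barrier *ends at* $\tau^*$ if $F(\xi,y,\tau^*)=\xi y$ for all $\xi$ and $y$. The passage from $(\xi,\tau)$ to $(\xi-\theta h,\tau-h)$ is called a *backward step*.

### 4.1 The existence of the limit

Put $\kappa=\liminf R_1(p)/p$. By Section 3, $1/3\le\kappa\le2/5$.

**Lemma 4.1** *Some barrier ends at $\kappa$.*

**Proof.** For $0\le q\le p$ let $f_t(q,y)$ be the infimum of the $W$ for which $(q,y,W)$ is $t$-admissible. This function is convex in $y$, and

$$\max\{0,q-p(1-y)\}=f_0(q,y)\le f_t(q,y)\le qy.$$

The two bounds agree at $y=0$ and $y=1$, so the slopes of $f_t(q,\cdot)$ lie in $[0,p]$. If $t\ge R_1(p)$, then $f_t(q,y)=qy$.

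The inclusion $C(s,q)\subseteq C(s,q-1)$ and the face $w_i=1$ give $0\le f_t(q,y)-f_t(q-1,y)\le1$. For a reduced fraction $y=u/v\in(0,1)$ and $h\le q$, rule (7) gives

$$f_{t+h}(q,y)\le\max_{0\le i\le h}\left\{f_t(q-i,y)+h-\frac{h-i}v\right\}+\frac1v.\tag{10}$$

Here we took for $W$ the least multiple of $1/v$ strictly above the maximum. In particular $0\le f_{t+1}-f_t\le3/2$, first for rational $y$ and then by continuity for all $y$.

Interpolate $f_t(q,y)$ bilinearly in $(q,t)$. The functions $f_{\tau p}(\xi p,y)/p$ are uniformly bounded and uniformly Lipschitz on $[0,1]^3$. By the Arzelà–Ascoli theorem they converge uniformly to some $F$ along a sequence on which $R_1(p)/p\to\kappa$.

This $F$ satisfies (F1) and (F2) and ends at $\kappa$. For rational $y$, property (F3) is the limit of (10). Since $F$ is nondecreasing in $\xi$, it follows that $F(\xi,y,\tau)\le F(\xi,y,\tau-h)+h$ for rational $y$. By continuity this also holds for irrational $y$, where it is (F3) with $\theta=0$. Q.E.D.

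Conversely, we show that (8) and (9) keep pace with every barrier. The first step is to iterate them along a line.

**Lemma 4.2** *Let $u/v\in(0,1)$ be reduced, let $n,t\ge1$ be integers, and let $J,\gamma$ be real. Suppose that*

$$g_t(q,j)\le\gamma+\frac uv(j-J)\qquad\text{for }|j-J|\le nv.$$

*Then $g_{t+n}(q,J)\le\gamma+1-n(1-1/v)$. If $q+n\le p$ and $\gamma\ge n(v+1)$, then also $g_{t+n}(q+n,J)\le\gamma+1-n$.*

**Proof.** Raise the line by less than 1, so that its values at integers lie in $\frac1v\mathbb Z$. Among any $v$ consecutive integers there is one at which its fractional part is $1-1/v$. At these integers (8) lowers the bound by $1-1/v$. By convexity the lowered line bounds $g_{t+1}(q,\cdot)$ on the interval shortened by $v$ at each end. Its values at integers are again in $\frac1v\mathbb Z$. After $n$ such steps we have the first statement.

For the second statement use (9) at the integers where the line has an integer value. Each step raises $q$ by 1 and lowers the line by 1. The assumption on $\gamma$ ensures that the line is at least 1 on the current interval before each step, so the maximum with 0 in (9) has no effect. Q.E.D.

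The next proof uses doubling of variables, an idea from the convergence theory of monotone schemes for Hamilton–Jacobi equations [4], see also [1]. No result of that theory is needed.

**Lemma 4.3** *If a barrier ends at $\tau^*$, then $\limsup R(p)/p\le\tau^*$.*

**Proof.** For a problem with $m_1\ge b$ and one of its levels, define

$$V_t(q,y)=\max_{j\in\mathbb R}\{jy-g_t(q,j)\}\qquad(0\le y\le1).$$

The maximum is attained in $[0,p]$. Thus $V_t$ is continuous in $y$, and $V_t(q,y)\ge pF_0(q/p,y)$. Convex duality gives

$$g_t(q,j)=\max_{0\le y\le1}\{jy-V_t(q,y)\}.\tag{11}$$

Let $F$ be the barrier and let $0<\eta<1$. We claim that, for all sufficiently large $p$, every such problem and level satisfy

$$V_t(q,y)/p\ge F(q/p,y,t/p)-3\eta\qquad(0\le q,t\le p,\ 0\le y\le1).\tag{12}$$

Suppose that this fails for infinitely many $p$, and choose a counterexample for each of them. Put $\varepsilon=\eta^2/32$ and maximize

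$$\Phi=F(\xi,y,\tau)-\frac{V_t(q,y)}p-\eta\tau-\eta y(1-y)-\frac{(\xi-q/p)^2+(\tau-t/p)^2}{2\varepsilon}$$

over $(\xi,y,\tau)\in[0,1]^3$ and $q,t\in\{0,\dots,p\}$. The maximum exceeds $\eta$. From now on these five letters denote a maximizer, which depends on $p$.

*Step 1: the position of the maximizer.* We have

$$F(\xi,y,\tau)-F_0(\xi,y)\le\min\{\xi,y,1-y,\tau\}.$$

The first three bounds follow from (F1). The last is needed only for $\tau<\xi$, where it follows from (F2) and (F3) with $h=\tau$. Moreover $V_t(q,y)/p\ge F_0(\xi,y)-|\xi-q/p|$, which gives $\Phi\le F-F_0+\varepsilon/2$. Hence $\xi,y,1-y,\tau\ge\eta/2$.

The last fraction in $\Phi$ is at most 1. Thus $|\xi-q/p|$ and $|\tau-t/p|$ are at most $\eta/4$, and $q,t\ge\eta p/4$. Pass to a subsequence on which

$$(\xi,y,\tau)\to(\bar\xi,\bar y,\bar\tau),\qquad\frac{\xi-q/p}\varepsilon\to A,\qquad\frac{\tau-t/p}\varepsilon\to B.$$

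*Step 2: an upper bound on $B$.* Let $h=\varepsilon\eta/2$. A backward step in $(\xi,\tau)$ cannot increase $\Phi$. In the limit this gives, for every $\theta\in[0,1]$,

$$F(\bar\xi,\bar y,\bar\tau)-F(\bar\xi-\theta h,\bar y,\bar\tau-h)\ge h(\eta+\theta A+B)-h^2/\varepsilon.$$

Taking the $\theta$ supplied by (F3), we obtain

$$B+\eta/2\le\max\{1-1/v(\bar y),\ 1-A\}.\tag{13}$$

*Step 3: a lower bound on $B$.* Put $G(y')=F(\xi,y',\tau)-\eta y'(1-y')$. Since $F$ is convex in $y'$ and $0<y<1$, there is a real $J$ such that

$$pG(y')\ge pG(y)+J(y'-y)+\eta p(y'-y)^2\qquad(0\le y'\le1).\tag{14}$$

Let $\Gamma=Jy-V_t(q,y)$. By (11), $g_t(q,J)\ge\Gamma$. Taking $y'=0$ in (14) and using $G(0)\le0$ gives $\Gamma\ge pG(y)-V_t(q,y)\ge p\Phi>\eta p$.

Fix a positive integer $n$ and let $i\in\{0,n\}$. Replacing $(q,t,y)$ by $(q-i,t-n,y')$ cannot increase $\Phi$. Together with (14), this gives

$$V_{t-n}(q-i,y')\ge V_t(q,y)+J(y'-y)+\eta p(y'-y)^2-iA-nB-o(1)$$

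as $p\to\infty$, uniformly in $y'$. By (11),

$$g_{t-n}(q-i,j)\le\Gamma+iA+nB+y(j-J)+\frac{(j-J)^2}{4\eta p}+o(1).$$

If $\bar y$ is rational, let $u/v=\bar y$ in lowest terms. Otherwise use Dirichlet's theorem to choose a reduced $u/v\in(0,1)$ with $v\ge n$ and $|\bar y-u/v|<1/v^2$. In both cases $v$ is independent of $p$, and $nv|y-u/v|\le1+o(1)$. For large $p$ we therefore have

$$g_{t-n}(q-i,j)\le\Gamma+iA+nB+2+\frac uv(j-J)\qquad(|j-J|\le nv).$$

Since $\Gamma$, $q$ and $t$ tend to infinity, Lemma 4.2 applies. Its first statement for $i=0$ and its second statement for $i=n$ give

$$\Gamma\le g_t(q,J)\le\Gamma+3+n\min\{B-1+1/v,\ A+B-1\}.$$

Cancel $\Gamma$, divide by $n$ and let $n\to\infty$. We get $B\ge\max\{1-1/v(\bar y),1-A\}$. This contradicts (13), so (12) is proved.

*Step 4: the remaining iterations.* Fix a positive integer $M$, and take $\eta=1/(4M^2)$ and $t_0=\lceil\tau^*p\rceil$. Let $p\ge M^2$ be large. By (11), (12) and the uniform continuity of $F$, we have $g_t(q,q)\le p/M^2$ for all $q$ and all $t\ge t_0$.

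For such $t$ let $a\le p$ be the least nonnegative integer with $g_t(q,q-a)=0$. As long as $a>p/M$, convexity gives

$$g_t(q,q-a+M)\le\frac Ma\cdot\frac p{M^2}<1,$$

so by (8) the next iteration decreases $a$ by at least $M$. Thus $a\le p/M$ after at most $p/M$ iterations. Rule (A), applied to $(a,p-q)$, then gives (3) within $p/M$ further iterations. Hence $R(p)\le t_0+2p/M$ for large $p$, and $M$ was arbitrary. Q.E.D.

Since $R_1(p)\le R(p)$, Lemmas 4.1 and 4.3 give the following.

**Theorem 4.1** *Both $R(p)/p$ and $R_1(p)/p$ converge to $\kappa$. This number is the least time at which a barrier can end.*

### 4.2 A lower bound of the limit

Theorem 3.1 used only the line $y=1/2$. We now use the six decreasing fractions $y_i=u_i/v_i$ of Table 1. Put $E_1=D_1=0$ and $\Delta_i=1/y_{i+1}-1/y_i$, and for $i=1,\dots,5$ define

$$\tau_i=\frac{0.7v_i-u_i(1+E_i)}{v_i-1},\qquad d_i=\frac{v_i-u_iD_i}{v_i-1},$$

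$$E_{i+1}=E_i+\Delta_i\tau_i,\qquad D_{i+1}=D_i+\Delta_id_i.$$

| $i$ | $y_i$ | $E_i$ | $D_i$ | $\tau_i$ | $d_i$ |
|---|---|---|---|---|---|
| 1 | 15/22 | 0 | 0 | 0.019048 | 1.047619 |
| 2 | 2/3 | 0.000635 | 0.034921 | 0.049365 | 1.465079 |
| 3 | 7/11 | 0.004161 | 0.139569 | 0.067087 | 1.002302 |
| 4 | 5/8 | 0.006078 | 0.168206 | 0.081373 | 1.022710 |
| 5 | 3/5 | 0.011503 | 0.236387 | 0.116373 | 1.072710 |
| 6 | 1/2 | 0.050294 | 0.593957 | | |

Table 1. The values of the recursion, rounded to six decimals.

We need three properties of these numbers: $D_i\le1/u_i$ for all $i$, the positive sequences $\tau_i$ and $\tau_i/d_i$ increase, and $E_6>0.05$.

Write $\rho=\xi-\tau-0.3$, and define affine functions of $(\xi,\tau)$ by

$$\lambda_i=\frac\tau{y_i}-E_i+D_i\rho,\qquad\beta_i=\frac{\xi+y_i-1+\tau(1-1/v_i)}{y_i},\qquad\ell_i=\tau-\tau_i+d_i\rho.$$

The recursion gives, for $i\le5$,

$$y_i(\beta_i-\lambda_i)=(1-1/v_i)\ell_i,\qquad\lambda_{i+1}-\lambda_i=\Delta_i\ell_i.\tag{15}$$

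Let $\Omega_1=\{(\xi,\tau)\in[0,1]^2:\rho\ge0\}$ and $\Omega_{i+1}=\Omega_1\cap\{\ell_i\ge0\}$. In the coordinates $(\tau,\rho)$ the line $\ell_i=0$ has the intercepts $\tau_i$ and $\tau_i/d_i$. Both increase, so $\Omega_1\supseteq\dots\supseteq\Omega_6$. By (15), $\lambda_i\ge\lambda_1\ge0$ on $\Omega_i$.

**Lemma 4.4** *Every barrier satisfies $F(\xi,y_i,\tau)\le y_i\max\{\lambda_i,\beta_i\}$ on $\Omega_i$, for $i=1,\dots,6$.*

**Proof.** We use induction on $i$. For $\tau=0$ the inequality follows from (F2) and $\lambda_i\ge0$. It also holds at the points of $\Omega_i$ with $\ell_{i-1}=0$, if $i>1$. Indeed, there $\beta_{i-1}=\lambda_{i-1}=\lambda_i$, so (F1) and the inductive hypothesis give

$$F(\xi,y_i,\tau)/y_i\le F(\xi,y_{i-1},\tau)/y_{i-1}\le\lambda_i.$$

Suppose that it fails at another point. For a small $\alpha>0$, the function

$$F(\xi,y_i,\tau)-y_i\max\{\lambda_i,\beta_i\}-\alpha\tau$$

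then has a positive maximum on $\Omega_i$. At a maximizer $\tau>0$, and $\ell_{i-1}>0$ if $i>1$. A backward step increases $\rho$ by $(1-\theta)h$, so every sufficiently short backward step stays in $\Omega_i$.

Such a step decreases $y_i\lambda_i$ by $h(1-(1-\theta)y_iD_i)$ and $y_i\beta_i$ by $h(\theta+1-1/v_i)$. Both amounts are at least $h(1-(1-\theta)/v_i)$. The step supplied by (F3) therefore increases the maximized function by at least $\alpha h$, a contradiction. Q.E.D.

Suppose that $\kappa<0.35$, and take a barrier that ends at $\kappa$. Since $\kappa\ge1/3>\tau_5$, the point $\tau=\kappa$, $\xi=\kappa+0.3$ lies in $\Omega_6$. At this point

$$\lambda_6=2\kappa-E_6<\xi,\qquad\beta_6=3\kappa-0.4<\xi.$$

Lemma 4.4 gives $F(\xi,1/2,\kappa)<\xi/2$, a contradiction. Hence $\kappa\ge0.35$.

### 4.3 An upper bound of the limit

We construct a barrier that ends at $\tau^*=1/(2+2^{-1/3})$. Let

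$$\omega(\sigma)=\begin{cases}3/2-2\sigma&\text{if }0\le\sigma\le1/2,\\ \sqrt{(1-\sigma)^3/\sigma}&\text{if }1/2\le\sigma\le1,\\ 0&\text{if }\sigma\ge1.\end{cases}$$

On $[1/2,1]$ its derivative is $-\frac32\zeta^{1/2}-\frac12\zeta^{3/2}$, where $\zeta=(1-\sigma)/\sigma$. Hence $\omega$ is convex, with slopes in $[-2,0]$.

Put $\sigma=1-\xi+\tau$, $c=1-\xi-2\tau$ and $\omega=\omega(\sigma)$. Define

$$a=\begin{cases}\omega^{2/3}c^{1/3}&\text{if }c\ge\omega,\\ \max\{0,(2\omega+c)/3\}&\text{if }c\le\omega,\end{cases}\qquad a'=\max\{0,\ c,\ (2\omega+c)/3\}.$$

Then $0\le a\le a'$. Moreover $a=a'$ if $c\le\omega$, and $a'=c$ if $c\ge\omega$. Finally let

$$F(\xi,y,\tau)=\xi y-\min\bigl\{ay,\ a'(1-y),\ \max\{0,1-\xi-\tau\}(1-y)\bigr\}.$$

This function is continuous and satisfies (F1). At $\tau=0$ we have $a=\xi$ and $a'\ge1-\xi$, which gives (F2).

For (F3) it is enough to find a term that attains the minimum and has one of two properties:

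* it grows by at most $h(1-1/v(y))$ in the backward step with $\theta=0$; or
* it grows by at most $h(1-y)$ in the backward step with $\theta=1$.

The step with $\theta=0$ increases $c$ by $2h$ and $\omega$ by at most $2h$. The step with $\theta=1$ increases $c$ by $3h$ and keeps $\omega$.

*Case I: the third term attains the minimum.* For $\theta=0$ it grows by at most $h(1-y)$, and $y\ge1/v(y)$.

In the other cases one of the first two terms attains the minimum.

*Case II: $y\le1/2$.* The minimum is $ay$. For fixed $\omega$, the slope of $a$ in $c$ is at most $1/3$. For $\theta=1$ the term therefore grows by at most $hy\le h(1-y)$.

*Case III: $y>1/2$ and $a'(1-y)\le ay$.* For $\theta=0$ the second term grows by at most $2h(1-y)$. This suffices, because $2y-1\ge1/v(y)$.

*Case IV: $y>1/2$ and $ay<a'(1-y)$.* Then $a<a'$, so $a'=c>\omega$. By the concavity of $c^{1/3}$, for $\theta=1$ the first term grows by at most $hay/c<h(1-y)$.

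Thus $F$ is a barrier. Now let $\tau=\tau^*$. If $\sigma\le2\tau^*$, the third term is 0. If $\sigma\ge1$, then $a=0$.

On $[2\tau^*,1]$ consider the convex function $2\omega(\sigma)+\sigma$. At the left endpoint $(1-\sigma)/\sigma=2^{-4/3}$, so $\omega=\sigma/4$ and the value is $3\tau^*$. At the right endpoint the value is $1<3\tau^*$. On the whole interval we therefore have $2\omega+c=2\omega+\sigma-3\tau^*\le0$, and again $a=0$. So $F$ ends at $\tau^*$.

Together with Theorem 4.1 and Section 4.2, this proves the main result.

**Theorem 4.2** *As $p\to\infty$, the largest Chvátal rank of the polytopes (1) over all $m_1$, $m_2$ and $b$ is $(\kappa+o(1))p$, where*

$$0.35\le\kappa\le\frac1{2+2^{-1/3}}<0.358.$$

*The same holds, with the same constant, if only the polytopes with $m_2=1$ are considered.*
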